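# A Sharp Selection Threshold for Sparse Index Tracking with Additional Neutrality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse tracking portfolio may be required to match its index in size, volatility and other characteristics, as well as in sector weights. Each requirement is a noiseless linear measurement of the portfolio, so it may shorten the return history needed to identify the stocks. We determine by how much. Suppose that $K=p^{a+o(1)}$ of $p$ stocks are held, where $0<a<1$, with weights at least $\gamma=o(1/K)$. There are $n$ returns with Gaussian noise of variance $\sigma^2$, a fixed number of sectors, and about $\rho K$ additional constraints, where $\rho<1$. For designs that are isotropic in sector-neutral directions, the best attainable threshold for exact selection is
$$\frac{n\gamma^2}{2\sigma^2\log p}=\max\{(1-\rho)(1+\sqrt a)^2,\ 1-a\}.$$
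Below it, one distribution on portfolios defeats every constraint matrix and every estimator. Above it, a polynomial-time algorithm that knows $K$ recovers any given portfolio from independent Gaussian exposures. With these exposures, the truncated $L_1$ penalty (TLP) loses its oracle property for some portfolio, at every tuning, when the left-hand side is below one. Any fixed collection of $o(\log p)$ classifications, such as industries and size buckets, leaves the worst-case threshold unchanged.

**Keywords:** constrained variable selection; sparse index tracking; sector neutrality; factor neutrality; lower bound; TLP

**MSC:** 62F30; 62C20; 62J07; 62P05

## 1. Introduction

An index fund can lower its trading costs by holding only some constituents of its benchmark. The resulting portfolio may carry risks that the benchmark does not, so managers impose neutrality constraints. These force chosen exposures of the portfolio to equal those of the index.

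Che, Chen and Liu [1] formulated sector-neutral tracking as a constrained variable selection problem. They proved that a TLP estimator is selection consistent and asymptotically normal, and they left further constraints, on size or volatility for example, to future work. Their analysis eliminates the constraints and applies a theorem for unconstrained regression. It therefore does not show whether neutrality makes the stocks easier to identify.

There is reason to expect that it does. The exposures of the index are known exactly, so each constraint supplies an error-free equation for the unknown weights. However, the weights are continuous, and small changes in many of them can conceal a wrongly chosen stock.

We find the exact balance between these effects when the number of constraints is a fraction $\rho<1$ of the number of holdings. The required sample size can fall by the factor $1-\rho$ and no more. This gain stops at a floor that no choice of constraints can break. Table 1 summarizes the results.

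**Table 1.** Thresholds for $n\gamma^2/(2\sigma^2\log p)$ under Assumptions 1 and 2 with $d_1=d_2=1$. Here $c^*(\rho)=\max\{(1-\rho)(1+\sqrt a)^2,1-a\}$.

| Additional constraints | Method | Threshold | Source |
|---|---|---|---|
| None | Best possible | $(1+\sqrt a)^2$ | [4–6] |
| Arbitrary | Any | At least $c^*(\rho)$ | Theorem 1 |
| Random Gaussian exposures | Algorithm 1 | $c^*(\rho)$ | Theorem 2 |
| $o(\log p)$ fixed classifications | Best possible | $(1+\sqrt a)^2$ | Theorem 3 |
| Random Gaussian exposures, $\rho>0$ | TLP, oracle property | At least $1$ | Theorem 4 |

## 2. Literature Review

Ref. [2] introduced the TLP. Ref. [3] showed that it selects consistently under a separation condition that is necessary up to a constant, and ref. [1] transferred the sufficiency result to sector-neutral portfolios.

Sharp constants are known without constraints. Refs. [4–6] identified $(1+\sqrt a)^2$ as the threshold for exact selection under orthogonal or nearly orthogonal designs. They also identified $1-a$ as the threshold for selection with a vanishing fraction of errors. Ref. [7] developed two-stage selectors for Gaussian designs.

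For constrained regression, ref. [8] studied the constrained Lasso, and ref. [9] showed that linear constraints can reduce the variance of debiased estimates. Ref. [10] gave sufficient conditions for support recovery on the simplex. Ref. [11] proved optimization guarantees for sparse problems with side constraints, including sector limits. These works do not give a lower bound over all constraint systems.

Ref. [12] characterized how many noiseless measurements determine a signal with continuous nonzero entries. Ref. [13] proved lower bounds for approximate support recovery, using the idea that unknown nonzero values act as noise. We borrow that idea. To our knowledge, the sharp threshold for noisy data combined with exact constraints has not been determined before.

We also use three established devices: the exchangeability argument for leverage scores in [14], the change-of-measure converse in [15], and leave-one-out refinement as in [16].

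Section 3 describes the model, Section 4 states the theorems, and Section 5 gives the algorithm. Section 6 concludes, and Appendix A contains the proofs.

## 3. Methodology

As in [1], the index returns satisfy
$$Y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ is deterministic. The stocks are partitioned into $q$ sectors with weights $\omega_i>0$ summing to one. Let $C$ be the set of nonnegative vectors with these sector sums. The parameter space is
$$\Theta=\{\beta\in C:\ \beta\text{ has exactly }K\text{ nonzero entries, each at least }\gamma\}.$$

The additional neutrality constraints are
$$B\beta=\phi,\qquad B\in\mathbb R^{r\times p}.\tag{2}$$
Column $B_j$ lists the exposures of stock $j$, and $\phi$ lists those of the index. A row may be numerical, such as log capitalization, or the indicator of a class, such as a size bucket.

The true portfolio is neutral, so $\phi=B\beta^*$. Thus a worst case over $\Theta$ is also a worst case over the index exposures $\phi$. A *selector* $\hat S$ is any possibly randomized function of $(X,Y,B,\phi)$. Its target is $S=\operatorname{supp}\beta^*$.

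With the constraints (2), the estimator of [1] becomes a global minimizer of
$$n^{-1}\|Y-X\beta\|^2+\lambda\sum_j\min\{\beta_j/\tau,1\}\quad\text{subject to }\beta\in C,\ B\beta=\phi.\tag{3}$$
The oracle estimator $\hat\beta^{\rm ols}$ is the least squares estimator on $S$ under the sector equalities and (2).

## 4. Theory

All limits are taken as $p\to\infty$.

**Assumption 1.** *The number $q$ and the weights $\omega_i$ are fixed. For constants $a\in(0,1)$, $\rho\in[0,1)$ and $c>0$,*
$$K=p^{a+o(1)},\qquad \frac rK\to\rho,\qquad K\gamma\to0,\qquad \frac{n\gamma^2}{2\sigma^2\log p}\to c.$$

**Assumption 2.** *There are constants $0<d_1\le d_2$ such that every $v$ with zero sector sums satisfies*
$$d_1\|v\|^2\le n^{-1}\|Xv\|^2\le d_2\|v\|^2.$$

Assumption 2 is the eigenvalue condition of [1], restricted to sector-neutral directions. It permits arbitrarily strong factors whose loadings are constant within sectors. Define
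$$c^*(\rho)=\max\{(1-\rho)(1+\sqrt a)^2,\ 1-a\}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $cd_2<c^*(\rho)$. Then there is a distribution $\pi$ on $\Theta$ such that*
$$\sup_{B\in\mathbb R^{r\times p}}\ \sup_{\hat S}\ \int\Pr\nolimits_{\beta^*}[\hat S=S]\,d\pi(\beta^*)\to0.$$

Because $\pi$ does not depend on $B$, this bound also covers random constraint matrices. Gaussian matrices attain it.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $cd_1>c^*(\rho)$. Let $B$ have independent $N(0,1)$ entries, independent of $\epsilon$. The output $(\hat S,\hat\beta)$ of Algorithm 1 satisfies*
$$\inf_{\beta^*\in\Theta}\Pr\nolimits_{\beta^*}\big[\hat S=S\ \text{ and }\ \hat\beta=\hat\beta^{\rm ols}\in C\big]\to1.$$
*The probability is over $B$, the noise and the randomization of the algorithm.*

**Remark 1.** When $d_1=d_2$, Theorems 1 and 2 match. The best threshold decreases linearly until $\rho=2\sqrt a/(1+\sqrt a)$ and then stays at $1-a$. For $a=1/2$, it falls from about $2.91$ to $0.5$.

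**Remark 2.** Neither $\rho<1$ nor $K\gamma\to0$ can simply be dropped. With $r\ge K+1$ Gaussian rows, $\beta^*$ is almost surely the only $K$-sparse solution of (2). If $K\gamma=1$, all nonzero weights are known, and one Gaussian row identifies $S$.

Neutrality with respect to $m$ classifications gives a matrix with $m$ nonzero entries in each column. Unless $m$ is large, such matrices bring no first-order gain in the worst case.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(A) Classifications: Let $B$ be deterministic, with at most $m=o(\log p)$ nonzero entries per column. If $cd_2<(1+\sqrt a)^2$, then every selector satisfies*
$$\inf_{\beta^*\in\Theta}\Pr\nolimits_{\beta^*}[\hat S=S]\to0.$$
*This remains true if $\beta^*$ must hold a stock in the support of every nonzero row of $B$.*

*(B) Dense exposures: Let $a>1/2$ and $\rho>0$. There are a deterministic $B$ and a constant $c_0<(1+\sqrt a)^2$ such that, if $cd_1>c_0$, a polynomial-time selector succeeds with probability tending to one, uniformly over $\Theta$.*

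The last theorem concerns the estimator (3).

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $d_1=d_2$, $\rho>0$ and $cd_1<1$. Let $B$ be as in Theorem 2. There is a sequence $\beta^*\in\Theta$ for which*
$$\Pr\nolimits_{\beta^*}\big[\hat\beta^{\rm ols}\text{ minimizes (3) for some }\lambda\ge0,\ \tau>0\big]\to0.$$

**Remark 3.** If $(1-\rho)(1+\sqrt a)^2<1$, then $c^*(\rho)<1$. In the range $c^*(\rho)<cd_1<1$, Algorithm 1 has the oracle property and the global TLP minimizer does not, even with data-dependent tuning. The ratio of the required sample sizes is at least $1/c^*(\rho)$. This is unbounded as $a$ and $\rho$ approach one.

## 5. Computation

The algorithm first builds a rough portfolio from the returns. It then scores each stock by how well its exposures explain the remaining violation of neutrality.

**Algorithm 1.** Selection by neutrality residuals, given $K$, $\sigma$ and $d_1$.

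*(Initialization)* Compute the least squares estimator under the sector equalities alone. Its covariance $V$ satisfies $V\preceq\sigma^2I/(nd_1)$. Add independent $N(0,\sigma^2I/(nd_1)-V)$ noise and call the result $y$.

*(Scoring)* For each $j$, let $T_j$ index the $K$ largest entries of $y$ other than $y_j$. Compute
$$W_j=y_j+B_j^\top(B_{T_j}B_{T_j}^\top)^{-1}(\phi-B_{T_j}y_{T_j}).\tag{4}$$

*(Termination)* Let $\hat S$ index the $K$ largest scores. Return the least squares estimator $\hat\beta$ on $\hat S$ under the sector equalities and (2), or report failure if these are infeasible.

Apart from drawing the Gaussian vector, the algorithm uses only sorting and linear algebra, and it runs in polynomial time.

## 6. Summary

Under Assumptions 1 and 2 with $d_1=d_2$, we have found the largest reduction in sample size that neutrality constraints can provide for exact selection. Gaussian exposures attain it in polynomial time. A small number of classifications provides no reduction in the worst case, and the TLP misses part of the reduction when constraints are numerous.

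For other well-conditioned designs, our bounds differ by the factor $d_2/d_1$. Theorem 2 fixes the portfolio before drawing $B$, and we do not prove that one deterministic matrix attains $c^*(\rho)$ for all portfolios simultaneously. That question remains open, as does the case $n<p-q$, which Assumption 2 excludes.

## Appendix A

### Appendix A.1. Preliminaries

Write $\ell=\log p$, and let "whp" mean with probability tending to one. We use three standard facts.

- **(F1)** If $N\to\infty$ jointly Gaussian standard normal variables have pairwise correlations uniformly $o(1)$, their maximum is at least $\sqrt{(2-o(1))\log N}$ whp. This follows from Slepian's inequality [17].
- **(F2)** Let $G$ be an $r\times N$ standard Gaussian matrix with $r\le N$, and let $\xi\sim N(0,I_r)$ be independent of it. Then $\xi^\top(GG^\top)^{-1}\xi$ is distributed as a ratio $\chi^2_r/\chi^2_{N-r+1}$ of independent variables [18].
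- **(F3)** The smallest singular value of $G$ is at least $\sqrt N-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ [19].

For a matrix $H$, a set $T$ of columns and $j\notin T$, put
$$R(j,T)=\min\{\|h\|^2:H_Th=H_j\},$$
with value $\infty$ if there is no solution. This quantity is nonincreasing in $T$. If $Q^W$ is the orthogonal projector onto $\ker H_W$, then
$$Q^W_{jj}=\max\{x_j^2:x\in\ker H_W,\ \|x\|\le1\}=\frac1{1+R(j,W\setminus\{j\})}.\tag{A1}$$

All proofs take place in the sequence model
$$y=\theta+z,\qquad z\sim N(0,I_p),\qquad \theta=\sqrt{nd}\,\beta^*/\sigma,\qquad B\theta\text{ known}.\tag{A2}$$
The nonzero entries of $\theta$ are at least $\mu=\sqrt{nd}\,\gamma/\sigma$, and $\mu^2=(2cd+o(1))\ell$.

The initialization of Algorithm 1 produces (A2) with $d=d_1$, after rescaling. For lower bounds we may use (A2) with $d=d_2$, because $Y$ can be simulated from it. Indeed, let $\Pi$ project onto the vectors with zero sector sums, so that $(I-\Pi)\beta^*$ is known. The vector
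$$X(I-\Pi)\beta^*+\sigma X\Pi y/\sqrt{nd_2}$$
has mean $X\beta^*$ and covariance at most $\sigma^2I$. Adding independent Gaussian noise gives the law of $Y$.

### Appendix A.2. A General Lower Bound

**Proposition A1.** *Suppose that Assumptions 1 and 2 hold. Let $F$ and $U$ be disjoint sets of stocks such that $F$ meets every sector, $K'=K-|F|$ is of order $K$, and $|U|=p^{1-o(1)}$. There is a distribution on $\Theta$, chosen without further reference to $B$ and with $F\subset S$ always, that has the following property. If*
$$\operatorname{rank}B_U\le(\rho_0+o(1))K',\qquad 0\le\rho_0<1,\qquad cd_2<c^*(\rho_0),$$
*then every selector has average success probability $o(1)$.*

**Proof.** *Step 1: The prior.* Choose disjoint sets $D,T\subset U$ uniformly, with
$$|D|=\lceil K\ell^{-1/4}\rceil,\qquad |T|=K'-|D|.$$
Put $s=(K\gamma)^{-1/2}\to\infty$. Set $\theta_j=\mu$ on $D$, and draw $\theta_j\sim N(\mu+2s\sqrt\ell,s^2)$ independently on $T$. On $F$, set $\theta_j=\mu$ except for one stock in each sector, which receives the remaining sector weight. All other entries are zero.

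Whp all entries on $T$ lie in $[\mu,\mu+4s\sqrt\ell]$. The stocks other than the $q$ exceptional ones then have total portfolio weight $O(sK\gamma)=o(1)$. Hence $\beta^*\in\Theta$ whp. Conditioning on this event changes probabilities by $o(1)$, so we analyze the unconditioned prior.

*Step 2: The weights on $T$ act as noise.* Let $H$ be $B_U$ with the $q$ sector indicators appended as rows. Reveal $T$ and $H\theta_U$ to the selector. These determine $\theta_F$ and $B\theta$.

Given $T$ and $y_T$, the vector $\theta_T$ is Gaussian with known mean and covariance $vI$, where $v=s^2/(1+s^2)\to1$. We help the selector further by lowering the noise variance of $y_{U\setminus T}$ to $v$. After centering and dividing by $\sqrt v$, the informative data are
$$\nu\mathbf 1_D+z_{U\setminus T}\qquad\text{and}\qquad \nu\sum_{j\in D}H_j+H_T\zeta.\tag{A3}$$
Here $\nu=\mu/\sqrt v$, and $\zeta$ is an independent standard Gaussian vector.

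*Step 3: Many stocks are well concealed.* Fix $\rho_1\in(\rho_0,1)$ and put $\Gamma=1/(1-\rho_1)$. Let
$$J(T)=\{j\in U\setminus T:\ 1+R(j,T)\le\Gamma\}.$$
We have $\operatorname{tr}Q^T\ge(1-\rho_0-o(1))|T|$. By (A1), for large $p$, at least a fraction $\eta=(\rho_1-\rho_0)/2$ of the elements $j\in T$ satisfy $j\in J(T\setminus\{j\})$.

Monotonicity of $R$ gives $|J(T\setminus\{j\})|\le|J(T)|+1$. Take $j$ uniform in $T$. Given $T\setminus\{j\}$, it is uniform on the rest of $U$. Therefore
$$\eta\Pr\big[|J(T)|\le|U|\ell^{-1/4}\big]\le\frac{|U|\ell^{-1/4}+1}{|U|-|T|}\to0.$$
Write $J=J(T)$, $E=D\cap J$ and $k=|E|$. Given $T$, the variable $k$ is hypergeometric, so Chebyshev's inequality shows that whp
$$|J|=p^{1-o(1)},\qquad K/(2\sqrt\ell)\le k\le K.\tag{A4}$$

For $j\in J$, let $h_j=H_T^+H_j$ and $x_j=(e_j,h_j)$. Then $1\le\|x_j\|^2\le\Gamma$. We claim that whp there is a set $E_0\subset E$ with
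$$|E_0|=p^{a-o(1)},\qquad |\langle x_j,x_l\rangle|\le1/\ell\quad\text{for distinct }j,l\in E_0.\tag{A5}$$

Take distinct $j,l$ uniformly from $D$, and put $W=T\cup\{j,l\}$. Given $W$, this pair is uniform in $W$. The squared entries of $Q^W$ sum to at most $|W|$, so $\mathbb E(Q^W_{jl})^2\le1/|T|$.

If $j,l\in J$, then $\ker H_W$ is the orthogonal sum of $\ker H_T$ and the span of $(e_j,-h_j)$ and $(e_l,-h_l)$. The $\{j,l\}$ block of $Q^W$ is therefore the inverse of the Gram matrix of $x_j,x_l$. It follows that $|\langle x_j,x_l\rangle|\le\Gamma^2|Q^W_{jl}|$.

The expected number of pairs in $E$ with $|\langle x_j,x_l\rangle|>1/\ell$ is thus $O(K\ell^2)$, and whp there are at most $K\ell^3$. Turán's theorem gives a subset containing no such pair, of size at least $k^2/(k+2K\ell^3)$. This proves (A5).

Now reveal $D\setminus J$ as well, and condition on $T$ and $D\setminus J$. The set $E$ is a uniform $k$-subset of $J$. Subtract the known terms in (A3) and apply $H_T^+$ to its second part. The data become
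$$\mathcal Y=\nu\sum_{j\in E}x_j+Z,\tag{A6}$$
where $Z$ is standard Gaussian on $\mathbb R^J\oplus\operatorname{row}(H_T)$. The second summand has dimension at most $K$. Let $P_E$ be the law of (A6), and let $\hat E$ be any estimator of $E$.

*Step 4: The case $cd_2<(1-\rho_0)(1+\sqrt a)^2$.* Choose $\rho_1$ so that $cd_2\Gamma<(1+\sqrt a)^2$. Put
$$\Lambda=\max_{j\in E}\frac{dP_{E\setminus\{j\}}}{dP_E}(\mathcal Y)=\max_{j\in E}\exp\{-\nu\langle x_j,Z\rangle-\nu^2\|x_j\|^2/2\}.$$
For each $(k-1)$-set $E'$, the events $\{\hat E=E'\cup\{j\}\}$ are disjoint. Hence, on (A4),
$$\mathbb E[\Lambda\mathbf 1\{\hat E=E\}]\le\binom{|J|}{k}^{-1}\sum_{E'}\sum_{j\notin E'}P_{E'}[\hat E=E'\cup\{j\}]\le\frac k{|J|-k+1}=p^{a-1+o(1)}.\tag{A7}$$

By (A5) and (F1), whp some $j\in E_0$ satisfies
$$-\langle x_j,Z\rangle/\|x_j\|\ge\sqrt{(2a-o(1))\ell}.$$
Write $\nu\|x_j\|=u\sqrt{2\ell}$, so that $0<u\le\sqrt{cd_2\Gamma}+o(1)$. Then $(u-\sqrt a)^2\le1-2\delta$ for a constant $\delta>0$, and
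$$\log\Lambda\ge\{a-(u-\sqrt a)^2-o(1)\}\ell\ge(a-1+\delta)\ell.$$
Markov's inequality and (A7) now give $\Pr[\hat E=E]\to0$.

*Step 5: The case $cd_2<1-a$.* Let $\bar h$ be the mean of $\nu\sum_{j\in E}h_j$ over $E$. Let $P_0$ be the product of $N(0,I)$ and $N(\bar h,\ell I)$ on the two summands of (A6). Writing $\mathcal Y_2$ for the second component, we have
$$\log\frac{dP_E}{dP_0}\le\frac{k\nu^2}2+\nu\sum_{j\in E}Z_j+\frac K2\log\ell+\frac{\|\mathcal Y_2-\bar h\|^2}{2\ell}.$$
The variance formula for sampling without replacement gives $\mathbb E\|\mathcal Y_2-\bar h\|^2\le k\nu^2\Gamma+K$. By (A4), $K\log\ell=o(k\ell)$. The right-hand side is therefore $(cd_2+o_P(1))k\ell$.

Fix $c'\in(cd_2,1-a)$. The events $\{\hat E=E\}$ for different $k$-sets $E$ are disjoint, so
$$\Pr[\hat E=E]\le\Pr\Big[\log\frac{dP_E}{dP_0}>c'k\ell\Big]+e^{c'k\ell}\binom{|J|}k^{-1}.$$
Both terms vanish, because $\binom{|J|}k\ge(|J|/k)^k=e^{(1-a-o(1))k\ell}$. □

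### Appendix A.3. Proof of Theorems

**Proof of Theorem 1.** Let $F$ contain one stock from each sector, and let $U$ contain all other stocks. Apply Proposition A1 with $\rho_0=\rho$. The same prior works for every sequence of matrices and selectors, which gives the bound on the supremum. □

**Proof of Theorem 2.** Work in (A2) with $d=d_1$. All estimates below are uniform in $\theta$.

*Step 1: The rough portfolios.* Fix $0<c'<cd_1$. Let $N_0$ count the stocks outside $S$ with $y_l>\sqrt{2c'\ell}$, and let $N_1$ count those in $S$ with $y_l\le\sqrt{2c'\ell}$.

Either all entries indexed by $T_j$ exceed this level, or $T_j$ contains every index other than $j$ whose entry does. Since $|T_j|=|S|$, it follows that $|S\triangle T_j|\le2(N_0+N_1+1)$. Markov's inequality gives, whp,
$$\max_j|S\triangle T_j|\le p^{o(1)}\Big(1+p^{1-c'}+p^{a-(\sqrt{cd_1}-\sqrt{c'})^2}\Big).\tag{A8}$$

Whp we also have $\|z\|_\infty\le2\sqrt\ell$. Every stock $l\in D_j=S\setminus(T_j\cup\{j\})$ is ranked below some stock outside $S$, so $\theta_l\le4\sqrt\ell$. Since $cd_1>1-a$, we may take $c'>1-a$. Then, whp and uniformly in $j$,
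$$\|z_{T_j}\|^2=(1+o(1))K,\qquad\|\theta_{D_j}\|^2=o(K).\tag{A9}$$

*Step 2: The scores.* Put $M_j=B_{T_j}B_{T_j}^\top$ and $\bar R=\rho/(1-\rho)$. The residual in (4) is
$$B\theta-B_{T_j}y_{T_j}=\theta_jB_j+B_{D_j}\theta_{D_j}-B_{T_j}z_{T_j}.\tag{A10}$$
Thus
$$W_j=(1+B_j^\top M_j^{-1}B_j)\theta_j+z_j+B_j^\top f_j,\qquad f_j=M_j^{-1}(B_{D_j}\theta_{D_j}-B_{T_j}z_{T_j}).$$

Condition on $z$ satisfying (A9). Each of the next three estimates holds with probability $1-o(1/p)$, by chi-square tail bounds and $K/\ell\to\infty$.

First, (F2) gives $B_j^\top M_j^{-1}B_j=\bar R+o(1)$.

Second, $B_{D_j}\theta_{D_j}$ is $N(0,\|\theta_{D_j}\|^2I_r)$, so its norm is $o(K)$. By (F3), $\|M_j^{-1}\|=O(1/K)$. This term therefore contributes $o(1)$ to $\|f_j\|$.

Third, rotation invariance lets us replace $z_{T_j}$ by $\|z_{T_j}\|\xi/\|\xi\|$, for an independent $\xi\sim N(0,I_K)$, without changing the law of $M_j^{-1}B_{T_j}z_{T_j}$. Given $B$, the vector $M_j^{-1}B_{T_j}\xi$ is $N(0,M_j^{-1})$. Its squared norm thus has the law in (F2), and $\|M_j^{-1}B_{T_j}z_{T_j}\|^2=\bar R+o(1)$.

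By a union bound, all three estimates hold for every $j$ whp. In particular, $\max_j\|f_j\|^2\le\bar R+o(1)$.

*Step 3: Separation.* Remove the conditioning on $z$. The vector $f_j$ is independent of $(z_j,B_j)$. Given $f_j$, the variable $z_j+B_j^\top f_j$ is therefore $N(0,1+\|f_j\|^2)$. Gaussian tail bounds and a union bound yield, whp,
$$\max_{j\notin S}\frac{W_j}{\sqrt{2(1+\bar R)\ell}}\le1+o(1),\qquad\min_{j\in S}\frac{W_j}{\sqrt{2(1+\bar R)\ell}}\ge\sqrt{cd_1(1+\bar R)}-\sqrt a-o(1).$$
Since $1+\bar R=1/(1-\rho)$ and $cd_1>(1-\rho)(1+\sqrt a)^2$, we obtain $\hat S=S$. Hence $\hat\beta=\hat\beta^{\rm ols}$.

It remains to check nonnegativity. Given $B$, the rescaled oracle estimator is Gaussian with mean $\theta$ and covariance at most the projector onto $\ker B_S$. By (A1) and (F2), whp all its coordinate variances are at most $1-\rho+o(1)$. Since $cd_1>(1-\rho)a$, all its entries on $S$ are positive whp. □

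**Proof of Theorem 3.** (A) Let $F$ contain one stock from each sector and one from the support of each nonzero row of $B$. Then $K'\ge(1-\rho-o(1))K$.

Fix a small $\delta>0$ and retain each row independently with probability $\delta$. Let $U_0$ consist of the stocks whose nonzero exposures all lie in retained rows. Then $\mathbb E|U_0|\ge\delta^mp$. More than $2\delta K$ rows are retained with probability at most $e^{-\delta K/3}$.

Some outcome therefore retains at most $2\delta K$ rows and has
$$|U_0|\ge p(\delta^m-e^{-\delta K/3})=p^{1-o(1)}.$$
Apply Proposition A1 with $U=U_0\setminus F$ and $\rho_0=2\delta/(1-\rho)$. For small $\delta$, we have $\rho_0<1$ and $cd_2<c^*(\rho_0)$.

(B) Let $r_0$ be the largest power of $4$ not exceeding $r$. There are $r_0/2+1$ mutually unbiased orthonormal bases of $\mathbb R^{r_0}$ [20]. Since $a>1/2$, they supply $p$ unit vectors $B_j$ with $|\langle B_j,B_l\rangle|\le r_0^{-1/2}$ for $j\ne l$. Pad these vectors with zeros to length $r$.

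Put $\alpha=\rho/5$, so that $\alpha\le r_0/K$ for large $p$. In Algorithm 1, replace the inverse matrix in (4) by $\alpha I$. If
$$\sqrt{cd_1}>\sqrt{1-a/2}+\sqrt{a/2},$$
then (A8), with $c'$ slightly above $1-a/2$, gives $\max_j|S\triangle T_j|=o(\sqrt{K/\ell})$. By (A10), whp and uniformly in $j$,
$$W_j=(1+\alpha)\theta_j+z_j-\alpha\sum_{l\in S\setminus\{j\}}\langle B_j,B_l\rangle z_l+o(1).$$
The Gaussian part has variance at most $1+\alpha^2K/r_0\le1+\alpha$. The union bound used for Theorem 2 gives $\hat S=S$ whp, provided also that $cd_1>(1+\sqrt a)^2/(1+\alpha)$. Both lower bounds on $cd_1$ are smaller than $(1+\sqrt a)^2$. □

**Proof of Theorem 4.** Since $d_1=d_2$, problem (3) is equivalent in (A2) to minimizing
$$\|y-x\|^2+\lambda\sum_j\min\{x_j/\tau,1\}$$
over feasible $x$, with $\lambda$ and $\tau$ rescaled. We construct two competitors to the oracle estimator that impose incompatible bounds on $\lambda$.

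*Step 1: The portfolio.* Choose $c'$ and $\varepsilon>0$ such that
$$\max\{cd_1,a\}<c'<(1-\varepsilon)^2,\qquad\rho<1-\varepsilon.$$
Hold a set $S_1$ of $K-q+1$ stocks in the largest sector, and one stock in every other sector. All changes below take place in the largest sector.

Split $S_1=D\cup T$ with $|D|=\lfloor\varepsilon K\rfloor$. Put $\theta_j=\nu=\sqrt{2c'\ell}$ on $D$, and divide the remaining weight equally on $T$. Since $K\gamma\to0$, the entries on $T$ are of larger order than $\sqrt\ell$.

Let $\mathcal V$ be the space of zero-sum vectors supported on $S_1$ that lie in $\ker B$. The oracle estimator is $\hat\theta=\theta+P_{\mathcal V}z$. Since $c'>a$, whp its entries on $S_1$ exceed a positive constant times $\sqrt\ell$. Its loss is at least $\|z\|^2-O(K)$ whp.

*Step 2: Restoring neutrality.* Let $W$ be $S_1$ or $T$. Let $G$ be the restriction of $B$ to zero-sum vectors supported on $W$. This is a standard Gaussian map, independent of $\bar B=B\mathbf 1_W/|W|$ and of the columns outside $W$. Whp $\|\bar B\|=O(1)$ and, by (F3), $\|G^+\|=O(K^{-1/2})$.

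For $x$ supported outside $W$, define
$$x^\circ=x-(\mathbf 1^\top x)\mathbf 1_W/|W|,\qquad \mathcal N_W(x)=x^\circ-G^+Bx^\circ.$$
Adding $\mathcal N_W(x)$ preserves all equality constraints. If $u\ne0$ is independent of $G$, the direction of $G^+u$ is uniform among zero-sum vectors on $W$. Hence, with probability $1-o(1/p)$,
$$\|G^+u\|_\infty=O(\|u\|\sqrt\ell/K).\tag{A11}$$

*Step 3: Adding one stock.* For each unheld stock $j$ in the sector, put $v_j=\mathcal N_{S_1}(e_j)$. Then $v_j\perp\mathcal V$ and $\|v_j\|\ge1$. By (A11), whp all entries of these vectors on $S_1$ are $O(\sqrt{\ell/K})$. For $j\ne l$, conditioning on all columns except $B_j$ shows that, whp and uniformly,
$$\langle v_j,v_l\rangle=|S_1|^{-1}+(B_j-\bar B)^\top(GG^\top)^{-1}(B_l-\bar B)=O(\sqrt{\ell/K}).$$

By (F1), whp some $j$ satisfies
$$\frac{\langle y-\hat\theta,v_j\rangle}{\|v_j\|}=\frac{\langle z,v_j\rangle}{\|v_j\|}\ge t_0,\qquad t_0^2=(2-o(1))\ell.$$
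The vector $\hat\theta+t_0v_j/\|v_j\|$ is feasible, holds one extra stock, and lowers the loss by at least $t_0^2$.

*Step 4: Dropping $D$.* Take $W=T$ and $u=B(-\nu\mathbf 1_D)^\circ$. Then $\|u\|=O(K\sqrt\ell)$ whp. Also, whp the sector contains $p^{(1+a)/2+o(1)}$ unheld stocks with
$$\langle B_j,u\rangle/\|u\|\le-\sqrt{(1-a)\ell}.$$
Let $A$ consist of the first $\lfloor\varepsilon|D|\rfloor$ of them. Choose $t>0$ so that $u+t\sum_{j\in A}B_j$ is orthogonal to $u$. Then $t=O(1)$.

Put $x=t\mathbf 1_A-\nu\mathbf 1_D$, and let $B_j^\perp$ be the component of $B_j$ orthogonal to $u$. Given $u$, these components are independent of the choice of $A$. Hence
$$Bx^\circ=t\sum_{j\in A}B_j^\perp-t|A|\bar B$$
has norm $O(K)$ whp. This vector is independent of $G$. Therefore $G^+Bx^\circ$ has norm $O(\sqrt K)$ and, by (A11), entries $O(\sqrt\ell)$.

With $v=\mathcal N_T(x)$, the portfolio $\theta+v$ is thus feasible and holds at least $(1-\varepsilon)|D|$ fewer stocks than $\theta$. Moreover,
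$$\|v\|^2=(1+o(1))|D|\nu^2(1+|D|/|T|)=\frac{(1+o(1))|D|\nu^2}{1-\varepsilon}.$$
Since $v$ is independent of $z$, whp the loss of $\theta+v$ exceeds that of $\hat\theta$ by at most $(1+o(1))\|v\|^2$.

*Step 5: No tuning works.* The events above do not depend on $(\lambda,\tau)$. Suppose that they hold and that $\hat\theta$ is a global minimizer. Step 3 excludes $\lambda=0$.

Let $I=\{j\in S_1:\hat\theta_j<\tau\}$. For $w\in\mathcal V$ and small $|t|$, moving to $\hat\theta+tw$ changes the objective by at most
$$t^2\|w\|^2+\lambda t\langle\mathbf 1_I,w\rangle/\tau.$$
Hence $\mathbf 1_I\perp\mathcal V$. The space $\mathcal V$ is a uniformly distributed nonzero subspace of the zero-sum vectors on $S_1$. Almost surely, the only subsets with this property are $I=\varnothing$ and $I=S_1$.

If $I=S_1$, the penalty in this sector equals the sector weight divided by $\tau$. No feasible vector has a larger penalty there, so Step 3 contradicts optimality.

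If $I=\varnothing$, the penalty in this sector equals $|S_1|$. Step 3 then forces $\lambda\ge(2-o(1))\ell$, while Step 4 forces
$$\lambda\le\frac{(2c'+o(1))\ell}{(1-\varepsilon)^2}.$$
These bounds are incompatible because $c'<(1-\varepsilon)^2$. □
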